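# Why Product Weights? A Characterization of the Dyadic Bayesian Bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dyadic Bayesian bootstrap weights each pair of units by a product of two exponential draws. Its Bayesian interpretation rests on a latent-variable model without pair-level shocks and on a Dirichlet process prior. I ask whether this model, this prior and these weights can be derived from exchangeability and the principle of not smoothing across events. I first prove an analogue of Johnson's sufficientness theorem for exchangeable arrays: among priors that allow tie-free data, the principle leaves three predictive rules, and only one has unit effects. I then classify the priors that predict by resampling the data. Those that learn about the marginal distribution yield exactly two weighting schemes, Rubin's weights on dyads and the product weights. The second arises only from a Dirichlet process over latent unit types.

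## 1 Introduction

Many economic data sets record an outcome for each pair of units, such as trade between two countries. To quantify uncertainty with such data, Sanders (2025) draws a standard exponential variable $V_k$ for each unit and gives the pair $(k,\ell)$ a weight proportional to $V_kV_\ell$. Other random weights have the same large-sample behavior (Owen and Eckles, 2012; Davezies et al., 2021). What distinguishes this choice is that it is a limit of posteriors. That interpretation has two ingredients: outcomes are functions of unit-level latent variables, with no pair-level shock, and the distribution of those variables has a Dirichlet process prior.

Sanders (2025) supports the prior with the principle that a posterior should not *smooth across events*: beliefs about an event should depend only on which observations fall in it. For exchangeable sequences this principle characterizes the Dirichlet process. The converse in Theorem 2 of that paper is proved by taking the outcome of a pair to be the latent variable of its first unit, which turns the array into a sequence. It therefore leaves open what the principle implies when both units matter. One could imagine that it permits pair-level shocks, partial pooling across units, or weights that combine unit-level and pair-level draws.

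I answer this question without assuming a latent-variable model. I consider every prior on symmetric exchangeable arrays that gives positive probability to tie-free data, and I apply the principle to predictions about the next unit.

The first result concerns predictions of one dyad at a time. If these do not smooth across events, there are three possibilities. The marginal distribution may be known and common to all units. The dyads may be independent draws from a Dirichlet process. Otherwise, each unit predicts its next outcome from its own past outcomes by a Pólya urn and ignores the rest of the network. Partial pooling is impossible.

The second and main result concerns priors that predict by resampling, so that the new unit's outcomes are copies of observed outcomes, or fresh draws, according to a scheme that does not look at the data. Every such prior with unit effects has latent types drawn from a Dirichlet process, and the outcome of a pair is determined by its two types. On tie-free data, its normalized posterior weights on the observations are exactly those of Sanders (2025), at every sample size and every prior precision. The model, the prior and the weights all become conclusions.

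Two further results show that resampling is the right level of generality. If the joint prediction of the new unit's outcomes is forbidden to smooth at all, no proper prior with unit effects survives. If only one dyad at a time is restricted, there are priors whose weights are not of product form.

The paper belongs to the literature on predictive characterizations of priors, which starts with Johnson (1932) and Zabell (1982) and is surveyed by Fortini and Petrone (2024). The closest results are the characterizations of the Dirichlet process for sequences by Regazzini (1978) and Lo (1991); see also Ghosal and van der Vaart (2017, Section 4.4). There are analogues for Markov chains (Zabell, 1995) and feature models (Camerlenghi and Favaro, 2021), and inductive logic has related postulates for finite-valued relations (Paris and Vencovská, 2015). Dirichlet processes over unit types are familiar as modeling devices (Kemp et al., 2006; Orbanz and Roy, 2015). I know of no earlier result that derives them, or the product weights, from a condition on predictions. The contribution here is necessity; sufficiency is an application of Blackwell and MacQueen (1973).

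Section 2 gives the definitions. Section 3 classifies predictive rules, and Section 4 derives the model, prior and weights. Section 5 considers stronger and weaker requirements, and Section 6 concludes. Proofs are in Appendix A.

## 2 Setting and Definitions

### 2.1 Data Environment

Each unordered pair of units, or *dyad*, has an outcome $Y_{k\ell}=Y_{\ell k}$ in a standard Borel space $\mathcal Y$. Let $\mathcal D_n$ be the set of dyads among units $1,\dots,n$, and let $\mathcal F_n$ be the $\sigma$-field generated by their outcomes. I identify a prior with the distribution it induces on the infinite array.

**Assumption 1** (Exchangeability). *The distribution of $(Y_{k\ell})_{k\ne\ell\in\mathbb N}$ is invariant to permutations of the units.*

By the Aldous–Hoover theorem (Kallenberg, 2005, Chapter 7), we may write $Y_{k\ell}=g(U,\xi_k,\xi_\ell,\xi_{\{k,\ell\}})$ for independent uniform variables and a function $g$ that is symmetric in its middle arguments. Define:

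- $\mathbb P$, the distribution of $Y_{12}$ given $U$. This is the unknown marginal distribution on which estimands are defined.
- $\mathbb P_k$, the distribution of $Y_{k\ell}$ given $(U,\xi_k)$. This describes the outcomes of unit $k$ across partners.
- $\nu=\mathbb E[\mathbb P]$, the prior mean.

The prior has *unit effects* if $\mathbb P_k\neq\mathbb P$ with positive probability. Without unit effects, the non-degeneracy condition behind the usual dyadic asymptotics fails for every moment function.

Call a value $y$ *generic* if $\nu\{y\}=0$. The data are *tie-free* if their $\binom n2$ outcomes are distinct and generic. Denote this event by $\mathcal T_n$.

**Assumption 2** (Tie-free data are possible). *$\Pr(\mathcal T_n)>0$ for every $n$.*

This allows ties, and it allows mass points such as zero flows. It only asks that the prior not rule out the data typically produced by continuous measurements.

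**Example** (Trade flows). For directed flows $X_{k\ell}$, let $Y_{k\ell}$ be the unordered pair $\{X_{k\ell},X_{\ell k}\}$. These pairs determine the empirical distribution of flows, and $\mathbb P$ determines the marginal distribution of a flow. The structural estimators, estimands and bootstrap draws in Sanders (2025) are therefore all functions of the objects defined here. The results below concern an analyst who conditions on these pairs. △

### 2.2 Smoothing Across Events

**Definition 1** (Non-smoothing). Let $J$ be a finite set of dyads outside $\mathcal D_n$. The prediction of $Y_J=(Y_e)_{e\in J}$ *does not smooth* if, for every measurable map $b$ from $\mathcal Y$ to a finite set, the distribution of $(b(Y_e))_{e\in J}$ given $\mathcal F_n$ is almost surely a function of $(b(Y_e))_{e\in\mathcal D_n}$.

A prior is *dyadwise non-smoothing* if this holds for each $Y_{k,n+1}$, for all $n\ge2$ and $k\le n$. It is *jointly non-smoothing* if this holds for $(Y_{1,n+1},\dots,Y_{n,n+1})$, for all $n\geq 2$.

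Sanders (2025) states the principle for the posterior of $\mathbb P$. Following Johnson (1932), I state it for the next observations, which here are the dyads formed with a new unit.

**Example** (Trade flows). Suppose we want the probability that Belgium's trade with an unsampled country exceeds a threshold. A dyadwise non-smoothing prior may use the entire graph of sampled pairs whose trade exceeds that threshold, including its degrees, triangles and communities. It may not use the amounts by which they exceed it. △

### 2.3 Resampling Priors

The next definition says that the predictive distribution is itself a bootstrap.

**Definition 2** (Resampling prior). A prior is a *resampling prior* if, for each $n\ge2$, there is a random map $\tau:\{1,\dots,n\}\to\mathcal D_n\cup\{*\}$, possibly on an extended probability space, such that:

1. $\tau$ is independent of $\mathcal F_n$;
2. $Y_{k,n+1}=Y_{\tau(k)}$ whenever $\tau(k)\ne *$;
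3. for each $k$, conditional on $\tau(k)=*$, the outcome $Y_{k,n+1}$ is independent of $\mathcal F_n$.

The distribution of $\tau$ is unrestricted. A new unit could copy several different units, copy unrelated dyads, or copy one unit with occasional errors. The joint distribution of the *fresh* outcomes, those with $\tau(k)=*$, is also unrestricted.

**Lemma 1** (Substitution). *Under Assumptions 1 and 2, suppose the prediction of $Y_J$ does not smooth. Then there are tie-free data $y^\circ$ and a random vector $Z\in\mathcal Y^J$ with the following property. For almost every data set $y$, the predictive distribution of $Y_J$ is the distribution of $Z$ with each occurrence of $y^\circ_e$ replaced by $y_e$. Moreover,*
$$\text{jointly non-smoothing}\ \Rightarrow\ \text{resampling}\ \Rightarrow\ \text{dyadwise non-smoothing}.$$

## 3 Theory— Predictive Rules

Write $DP(\nu,\lambda)$ for the Dirichlet process with center measure $\nu$ and precision $\lambda$.

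**Theorem 1** (Sufficientness for dyadic data). *Under Assumptions 1 and 2, a prior is dyadwise non-smoothing if and only if one of the following holds.*

**(A)** *$\mathbb P_k=\mathbb P=\nu$ almost surely.*

**(B)** *For some $\lambda>0$, $\mathbb P\sim DP(\nu,\lambda)$, and the dyads are i.i.d. given $\mathbb P$.*

**(C)** *For some $\alpha>-1$ and all $k\le n$,*
$$\Pr\left(Y_{k,n+1}\in\cdot\mid\mathcal F_n\right)=\frac{(1+\alpha)\nu+\sum_{\ell\le n,\,\ell\ne k}\delta_{Y_{k\ell}}}{n+\alpha}.\tag{1}$$

*The prior has unit effects exactly in case* (C).

Rule (B) pools all dyads equally, while rule (C) gives no weight to dyads that do not involve $k$. A random-effects calculation would suggest a continuum of rules between them, which shrink each unit's outcomes toward those of the whole sample (compare Bühlmann, 1967). The theorem says that none of these is the predictive rule of a prior satisfying Assumptions 1 and 2.

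The proof has four steps. Lemma 1 first shows that predictions are linear in the data. Without unit effects, a four-cycle calculation then forces the dyads to be independent. With unit effects, second moments leave a single parameter $\beta$ that measures pooling. Finally, computing one posterior covariance in two orders shows that $\beta=0$.

## 4 Theory— Model, Prior and Weights

### 4.1 The Model and the Prior

**Definition 3** (Latent-type prior). Let $(w_a)_{a\ge1}$ be the atom weights of a Dirichlet process with nonatomic center measure and precision $\alpha>0$. Given the weights, draw types $C_1,C_2,\dots$ independently with $\Pr(C_k=a)=w_a$. Independently, let $(H_{ab})_{a,b\ge1}$ be a symmetric, jointly exchangeable array that includes its diagonal. Set
$$Y_{k\ell}=H_{C_kC_\ell}.$$
This *latent-type prior* is *balanced* if, for every $K\ge1$, almost surely
$$\delta_{H_{11}}+\alpha\Pr\left(H_{1,K+1}\in\cdot\mid H_{ab},\ a,b\le K\right)=(1+\alpha)\nu.\tag{2}$$

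This is the construction in Assumptions 3 and 4 of Sanders (2025), with $H$ the link function evaluated at the atoms of the Dirichlet process. There are two differences. The link need only be defined on those atoms, and it also assigns an outcome to two units of the same type. Balance says that all types have the same predicted outcomes before the composition of the population is known.

**Example** (Distances). Draw locations from a Dirichlet process centered at the uniform distribution on a sphere, and let $Y_{k\ell}$ be the distance between units $k$ and $\ell$. The distance from any point to a uniform point has the same distribution $\nu_0$. Hence (2) holds with $H_{aa}=0$ and $\nu=(\delta_0+\alpha\nu_0)/(1+\alpha)$. The same is true if the off-diagonal entries of $H$ are i.i.d. from any nonatomic $\nu_0$. Both priors satisfy Assumption 2. △

**Theorem 2** (Classification of resampling priors). *Under Assumptions 1 and 2, a prior is a resampling prior if and only if it satisfies* (A), *satisfies* (B), *or is a balanced latent-type prior.*

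Thus unit effects exclude pair-level shocks: two units of the same type have identical outcomes with every partner. Equation (2) also shows that $H_{11}$ must be an atom of $\nu$. A resampling prior with unit effects therefore needs a special value, such as zero or "missing", for pairs of the same type. In Sanders (2025), this role is played by conditioning on distinct latent variables.

The proof starts from (1) and uses the resampling property at $n=3$. A new unit must either copy one observed unit completely or copy nothing. It follows that two units sharing one generic outcome with a common partner share all their outcomes. This defines the types, and (1) then determines their distribution.

### 4.2 The Weights

**Corollary 1** (Two Bayesian bootstraps). *Under Assumptions 1 and 2, consider a resampling prior under which $\mathbb P$ is not constant. Given tie-free data, let*
$$\omega_{k\ell}=\frac{\mathbb P\{Y_{k\ell}\}}{\sum_{e\in\mathcal D_n}\mathbb P\{Y_e\}}.$$
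*The posterior distribution of $(\omega_{k\ell})_{k<\ell}$ is that of*
$$\frac{V_{k\ell}}{\sum_{s<t}V_{st}}\quad\text{without unit effects},\qquad\frac{V_kV_\ell}{\sum_{s<t}V_sV_t}\quad\text{with unit effects},$$
*where the $V$'s are independent standard exponential variables.*

The first scheme is that of Rubin (1981), applied to dyads. The second is Algorithm 1 of Sanders (2025), once each dyad's weight is divided equally between its two flows. No limit in the prior precision is taken. In particular, no resampling prior produces multinomial weights or hybrid weights proportional to $V_kV_\ell V_{k\ell}$.

## 5 Extensions

### 5.1 A Stronger Requirement

For sequences, the Dirichlet process does not smooth any joint prediction. Dyadic data have no counterpart with unit effects.

**Theorem 3** (Impossibility). *Under Assumptions 1 and 2, a jointly non-smoothing prior satisfies* (A) *or* (B).

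A latent-type prior smooths in one respect. A tie can reveal that two units have the same type, so their fresh outcomes with a new type must agree, and coarsening the data can hide this information. New types arrive with probability $\alpha/(n+\alpha)$. This smoothing therefore disappears in the limit $\alpha\downarrow0$ taken by Sanders (2025), and Theorem 3 shows that no other prior with unit effects satisfying Assumptions 1 and 2 avoids smoothing.

### 5.2 A Weaker Requirement

Dyadwise non-smoothing alone does not determine the weights. The following construction uses nesting in the manner of the enriched Dirichlet process of Wade et al. (2011).

Fix $\alpha>0$ and a nonatomic distribution $\nu_0$ on $(0,\infty)$. Draw $\mathbb P_C\sim DP(\mathrm{Unif}[0,1],\alpha)$ and draw the $C_k$ independently from $\mathbb P_C$. For each atom $c$, independently draw $G_c\sim DP(\nu_0,\alpha(1-c))$, and draw $Z_{c,1},Z_{c,2},\dots$ independently from $G_c$. Set
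$$Y_{k\ell}=0\ \text{ if }C_k=C_\ell,\qquad Y_{k\ell}=Z_{C_k,\ell}\ \text{ if }C_k<C_\ell.$$

**Proposition 1** (Nested weights). *This prior satisfies Assumptions 1 and 2 and rule* (1). *On tie-free data with $n\ge4$, its posterior weights are not of product form. In particular, it is not a resampling prior.*

Both implications in Lemma 1 are therefore strict.

## 6 Conclusion

Suppose a Bayesian treats units as exchangeable, allows tie-free data, believes that units differ, and predicts by resampling. Then her prior is a Dirichlet process over latent types, and her normalized posterior weights on tie-free data are those of the dyadic Bayesian bootstrap.

The results concern undirected outcomes, or directed flows recorded as unordered pairs, and they restrict predictions that involve observed units. I have not classified priors that use the direction of flows, priors for polyadic data, or priors for which only the posterior of $\mathbb P$ is required not to smooth.

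# Appendix

## A Proofs

I use the following facts (Blackwell and MacQueen, 1973; Ghosal and van der Vaart, 2017, Chapter 4).

- A sequence with predictive distributions $(\lambda\nu+\sum_{i\le m}\delta_{Z_i})/(\lambda+m)$ is conditionally i.i.d. from a $DP(\nu,\lambda)$ measure, and conversely.
- That measure is almost surely discrete, and it almost surely gives positive mass to any fixed set of positive $\nu$-measure.
- For a nonatomic center measure and precision $\alpha$, the ties follow the *Chinese restaurant process*: observation $n+1$ joins an existing class of size $j$ with probability $j/(n+\alpha)$. Given $n$ distinct observations, their masses and the remaining mass have the distribution $\mathrm{Dir}(1,\dots,1,\alpha)$.

Identities between conditional expectations of random measures hold almost surely as identities of measures. They can therefore be evaluated at data-dependent sets such as $\{Y_{12}\}$. A *centered* function is a bounded measurable $f$ with $\nu f=0$.

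### A.1 Proof of Lemma 1

Let $m_y$ be the predictive distribution of $Y_J$ at data $y$. Apply maps on $\mathcal Y$ coordinatewise, and write $b_*m_y$ for the image of $m_y$ under $b$.

Fix a countable algebra that generates the Borel sets. There is a set $G$ of data sets, of probability one, such that for all $y,y'\in G$,
$$b(y)=b(y')\quad\Rightarrow\quad b_*m_y=b_*m_{y'}\tag{3}$$
for every finite-valued $b$ measurable with respect to this algebra.

Implication (3) extends to every measurable finite-valued $b$. Given $y$ and $y'$, add the coordinate marginals of $m_y$ and $m_{y'}$ to unit masses at the entries of $y$ and $y'$. Approximate $b$ in this finite measure by maps measurable with respect to the algebra. The approximations eventually agree with $b$ at all those entries, so (3) passes to the limit.

By Assumption 2, we can fix a tie-free $y^\circ\in G$. Let $\psi_y$ send each $y_e^\circ$ to $y_e$ and fix all other points. The entries of $y^\circ$ are $\nu$-null. Hence, for almost every $y$, none of them occurs in $y$, and $m_y$-almost surely none occurs in $Y_J$. For such $y$,
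$$\psi_y(y^\circ)=y=\psi_y(y),\qquad(\psi_y)_*m_y=m_y.$$
Applying (3) to $b\circ\psi_y$ gives $b_*m_y=b_*(\psi_y)_*m_{y^\circ}$ for every $b$. Measurable rectangles determine a distribution, so $m_y=(\psi_y)_*m_{y^\circ}$. This is the first claim, with $Z\sim m_{y^\circ}$.

For a jointly non-smoothing prior, take $Z$ independent of the data. Set $\tau(k)=e$ if $Z_k=y_e^\circ$, and $\tau(k)=*$ otherwise. This verifies Definition 2.

For a resampling prior, the predictive distribution of $Y_{k,n+1}$ is $\sum_e\Pr(\tau(k)=e)\delta_{Y_e}$ plus a fixed measure, which does not smooth. ∎

### A.2 Proof of Theorem 1

Each of (A), (B) and (C) is dyadwise non-smoothing by inspection. I prove the converse.

**Predictions are linear.** By Lemma 1, $\mathbb E[\mathbb P_k\mid\mathcal F_n]$ is a fixed nonnegative combination of the $\delta_{Y_e}$ plus a fixed measure. Average this expression over permutations of the units that fix $k$. Taking expectations shows that the fixed measure is a multiple of $\nu$. Thus
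$$\mathbb E[\mathbb P_k\mid\mathcal F_n]=a_n\sum_{e\in\mathcal D_n:\,k\in e}\delta_{Y_e}+b_n\sum_{e\in\mathcal D_n:\,k\notin e}\delta_{Y_e}+r_n\nu,\tag{4}$$
with nonnegative coefficients. Since $\mathbb E[\mathbb P\mid\mathcal F_n]=\mathbb E[\mathbb P_{n+1}\mid\mathcal F_n]$, applying (4) at $n+1$ and then at $n$ gives
$$\mathbb E[\mathbb P\mid\mathcal F_n]=c_n\sum_{e\in\mathcal D_n}\delta_{Y_e}+r_n'\nu,\qquad 0\le c_n\le\tbinom n2^{-1}.\tag{5}$$

Put $\rho_1=a_2$ and $\rho_2=c_2=2a_3a_2+b_3$. For centered $f$,
$$\mathbb E[f(Y_{12})f(Y_{13})]=\mathbb E(\mathbb P_1f)^2=\rho_1\nu f^2,\qquad\mathbb E[f(Y_{12})f(Y_{34})]=\mathbb E(\mathbb Pf)^2=\rho_2\nu f^2.$$
Consequently $\mathbb E(\mathbb P_1f-\mathbb Pf)^2=(\rho_1-\rho_2)\nu f^2$. So $\rho_1\ge\rho_2$, with strict inequality exactly when there are unit effects.

If $\rho_2=0$, then $b_3=0$, and either $a_2=0$ or $a_3=0$. In both cases (4) gives $\mathbb E[\mathbb P_1\mid\mathcal F_2]=\nu$. Hence $\rho_1=0$, which is case (A). From now on $\rho_2>0$. Then every $c_n$ is positive, because $c_n=0$ would imply $c_2=0$.

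**Without unit effects, dyads are independent.** Suppose $\rho_1=\rho_2$. This step uses the four-cycle criterion from the theory of quasi-random graphs (Chung et al., 1989).

Fix a centered $f$ and write $\epsilon_{k\ell}=f(Y_{k\ell})-\mathbb Pf$. Then $\mathbb E[\epsilon_{k\ell}\mid U,\xi_k]=0$. A product of $\epsilon$'s over the edges of a multigraph therefore has mean zero, given $U$, whenever some vertex has degree one. The variable
$$\Phi=(\epsilon_{12}-\epsilon_{56})(\epsilon_{23}-\epsilon_{78})(\epsilon_{34}-\epsilon_{9,10})$$
is $\mathcal F_{10}$-measurable, because $\mathbb Pf$ cancels in each factor. In its expansion, one term is the path $1,2,3,4$, and each other term has at least four vertices of degree one. Thus $\mathbb E[\Phi\mid U]=0$. Moreover, adding one edge removes all vertices of degree one only when it closes that path. By (5),
$$0=\mathbb E[\Phi\,\mathbb Pf]=c_{10}\,\mathbb E\Big[\Phi\sum_{e\in\mathcal D_{10}}f(Y_e)\Big]=c_{10}\,\mathbb E[\epsilon_{12}\epsilon_{23}\epsilon_{34}\epsilon_{41}].$$
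Given $U$, the last product has mean equal to the sum of the fourth powers of the eigenvalues of the symmetric kernel $\mathbb E[\epsilon_{12}\mid U,\xi_1,\xi_2]$. That kernel therefore vanishes. Using a countable determining class of functions $f$, we conclude that the dyads are i.i.d. from $\mathbb P$ given $U$.

Enumerate the outcomes as $Z_1,Z_2,\dots$ so that each $\mathcal D_n$ forms an initial segment. Let $M_m=\mathbb E[\mathbb Pf\mid Z_1,\dots,Z_m]$. For $m\le N=\binom n2$, conditioning (5) gives
$$(c_n^{-1}-N+m)M_m=\sum_{i\le m}f(Z_i).$$
Taking $m=1$ shows that $c_n^{-1}-N=\rho_2^{-1}-1=:\lambda$ for every $n$. We have $\lambda>0$, since $\rho_2=1$ would force $Y_{12}=Y_{34}$, contrary to Assumption 2. The Blackwell–MacQueen theorem gives (B).

**With unit effects, one pooling parameter remains.** Suppose $\rho_1>\rho_2>0$. Then there is a unique solution $(\alpha,\beta)$ of
$$1-(2+\alpha)\rho_1+\beta\rho_2=0,\qquad 2\rho_1-(3+\alpha-\beta)\rho_2=0.\tag{6}$$
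Define the signed measure of total mass zero
$$S_{k,n}=\sum_{\ell\le n,\,\ell\ne k}\delta_{Y_{k\ell}}-(n+\alpha)\mathbb P_k+\beta\mathbb P+(1+\alpha-\beta)\nu.$$
Let $f$ be centered with $\nu f^2=1$, and let $e\in\mathcal D_n$. Then
$$\mathbb E[(S_{k,n}f)f(Y_e)]=\begin{cases}1+(n-2)\rho_1-(n+\alpha)\rho_1+\beta\rho_2,&k\in e,\\ 2\rho_1+(n-3)\rho_2-(n+\alpha)\rho_2+\beta\rho_2,&k\notin e.\end{cases}$$
Both expressions vanish by (6). By (4) and (5), $\mathbb E[S_{k,n}f\mid\mathcal F_n]$ lies in the span of the $f(Y_e)$, and it is orthogonal to each of them. Hence
$$\mathbb E[S_{k,n}\mid\mathcal F_n]=0.\tag{7}$$
Evaluate (7) at $\{Y_{12}\}$ on $\mathcal T_n$, for $k=1$ and $k=3$. This gives
$$a_n=\frac{1+\beta c_n}{n+\alpha}\sim\frac1n,\qquad b_n=\frac{\beta c_n}{n+\alpha}=O(n^{-3}).\tag{8}$$

**The pooling parameter is zero.** Fix $n\ge3$, write $\langle\cdot\rangle=\mathbb E[\cdot\mid\mathcal T_n]$, and let $x=n+1$ and $z=n+2$. Define
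$$I_{ij}=\mathbb I\{Y_{ij}=Y_{12}\},\qquad d_i=\mathbb P_i\{Y_{12}\},\qquad p=\mathbb P\{Y_{12}\},\qquad s_k=S_{k,n}\{Y_{12}\}.$$
Given all the Aldous–Hoover variables of units $1,\dots,n$, including $U$, the indicator $I_{\ell x}$ has mean $d_\ell$ and $I_{xz}$ has mean $p$.

Let $k,\ell\le n$. Apply (7) at sample size $n+1$ and multiply by $I_{\ell x}$. Since $S_{k,n+1}\{Y_{12}\}=s_k+I_{kx}-d_k$,
$$\langle s_kd_\ell\rangle=-\langle I_{kx}I_{\ell x}-d_kd_\ell\rangle.$$
Similarly, apply (7) at sample size $n+2$ and multiply by $I_{xz}$. By symmetry between $x$ and $z$,
$$\langle s_kp\rangle=-2\gamma_k,\qquad\text{where }\gamma_k=\langle(I_{kx}-d_k)I_{xz}\rangle=\langle I_{kx}(d_x-p)\rangle.$$
Now $s_\ell$ equals $-(n+\alpha)d_\ell+\beta p$ plus an $\mathcal F_n$-measurable variable. Therefore
$$\langle s_ks_\ell\rangle=(n+\alpha)\langle I_{kx}I_{\ell x}-d_kd_\ell\rangle-2\beta\gamma_k.$$
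The left side and the first term on the right are symmetric in $k$ and $\ell$. It follows that $\beta\gamma_1=\beta\gamma_3$.

It remains to show that $\gamma_1\ne\gamma_3$ for some $n$. On one hand, $\gamma_3\le\langle I_{3x}\rangle=b_n=O(n^{-3})$. On the other hand, put $L=\sum_{k\le n}I_{kx}$. On $\mathcal T_n\cap\{L\ge1\}$,
$$\mathbb E[d_x-p\mid\mathcal F_{n+1}]=a_{n+1}L+b_{n+1}-c_{n+1}(L+1)\ge(a_{n+1}-2c_{n+1})L.$$
For large $n$, (5) and (8) then give $\gamma_1\ge a_n(a_{n+1}-2c_{n+1})\sim n^{-2}$.

Thus $\beta=0$, and (7) is rule (1). Finally, (6) gives $\alpha=2\rho_1/\rho_2-3>-1$. ∎

### A.3 Proof of Theorem 2

**Sufficiency.** In case (A), take $\tau\equiv*$.

In case (B), generate the new outcomes one at a time from the Blackwell–MacQueen urn. Trace each back either to an observed dyad, which defines $\tau(k)$, or to a new draw from $\nu$, in which case $\tau(k)=*$.

For a balanced latent-type prior, let unit $n+1$ take the type of each unit $\ell\le n$ with probability $1/(n+\alpha)$, and a new type otherwise. If it takes the type of $\ell$, set $\tau(k)=k\ell$ for $k\ne\ell$, and $\tau(\ell)=*$. If it takes a new type, set $\tau\equiv*$. The first two conditions of Definition 2 hold. By (2),
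$$\Pr\left(\tau(k)=*,\ Y_{k,n+1}\in\cdot\mid\mathcal F_n\right)=\frac{(1+\alpha)\nu}{n+\alpha},$$
which is the third.

For necessity, Lemma 1 and Theorem 1 reduce the problem to a resampling prior that satisfies (1). In particular, (7) holds with $\beta=0$.

**A new unit copies one unit or nothing.** Let $\tau$ be the resampling map for $n=3$. A fresh outcome almost surely differs from every observed generic outcome. Comparing with (1) on $\mathcal T_3$ shows that $\Pr(\tau(k)=e)$ equals $1/(3+\alpha)$ if $k\in e$, and zero otherwise. Hence, almost surely, for every generic value $y$ observed among the first three units,
$$Y_{k4}=y\iff\tau(k)\in\{e\in\mathcal D_3:k\in e,\ Y_e=y\}.\tag{9}$$
Rule (1) and exchangeability also show that, almost surely, for any four distinct units,
$$Y_{kz}=Y_{\ell m}=y\text{ generic}\quad\Rightarrow\quad Y_{k\ell}=y\ \text{ or }\ Y_{km}=y.\tag{10}$$

Call three units a *fork* if exactly two of their three outcomes share a generic value. I claim that forks have positive probability. Suppose they do not. On $\mathcal T_3\cap\{\tau(1)=12\}$, units $1,2,4$ must then have three equal outcomes, so $\tau(2)=12$ by (9). The same argument applies to each dyad. As $\tau$ is independent of $\mathcal T_3$, it follows that $\tau(k)=k\ell$ if and only if $\tau(\ell)=k\ell$, almost surely. In particular, $\tau(1)=12$ implies $\tau(3)=*$.

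By (1), the event that $Y_{12}=Y_{13}$ is generic has positive probability. On its intersection with $\{\tau(1)=12\}$, we have $Y_{14}=Y_{13}\ne Y_{34}$. This is a fork, a contradiction.

Now consider the fork $Y_{13}=Y_{23}=y\ne Y_{12}$. If $\tau(1)=13$, then $Y_{14}=y$. Applying (10) to the dyads $23$ and $14$ at unit $2$ gives $Y_{24}=y$, and (9) gives $\tau(2)=23$. The fork has positive probability and is independent of $\tau$. So $\tau(1)=13$ implies $\tau(2)=23$ almost surely, and likewise for every relabeling.

It follows that, up to null sets, $\{\tau(k)=k\ell\}$ equals
$$K_\ell=\{\tau(j)=j\ell\text{ for both }j\in\{1,2,3\}\setminus\{\ell\}\}.$$
The events $K_1,K_2,K_3$ are disjoint, since any two prescribe different values of $\tau$ at the third unit. Thus $\tau(\ell)=*$ on $K_\ell$, and $\tau\equiv*$ outside their union. Two consequences follow.

- Each $K_\ell$ creates a tie. Assumption 2 therefore gives $3/(3+\alpha)<1$, so $\alpha>0$.
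- Some coordinate of $\tau$ is always $*$. Hence the six outcomes among four units almost surely do not share one generic value.

**One tie implies identical outcomes.** I show that, almost surely,
$$Y_{ab}=Y_{ac}=y\text{ generic}\quad\Rightarrow\quad Y_{bm}=Y_{cm}\ \text{ for all }m\ne b,c.\tag{11}$$
The case $m=a$ is the hypothesis. Otherwise, by exchangeability, take $(a,b,m,c)=(1,2,3,4)$. By (9), either $K_2$ occurs, or $K_3$ occurs and $Y_{13}=y$. That is,
$$Y_{bm}=Y_{cm},\qquad\text{or}\qquad Y_{am}=y\ \text{ and }\ Y_{bm}=Y_{bc}.$$
This proves (11) if $Y_{am}\ne y$. If $Y_{am}=y$, the units $b,c,m$ play symmetric roles. Each of $Y_{bc},Y_{bm},Y_{cm}$ then equals one of the other two, so all three are equal.

Write $k\sim\ell$ if $k=\ell$, or if $Y_{km}=Y_{\ell m}$ for all $m\ne k,\ell$. This is an equivalence relation. The only point to check is that $k\sim\ell\sim m$, for distinct units, gives $Y_{k\ell}=Y_{km}=Y_{\ell m}$. Call its classes *types*. Outcomes are constant within each type and between each pair of types.

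By (1), each $\mathbb P_k$ has distribution $DP(\nu,1+\alpha)$. Almost surely, every unit $k$ therefore has a partner $a$ with $Y_{ak}$ generic, and $\mathbb P_a\{Y_{ak}\}>0$. By (11), the type of $k$ is infinite. Denote its internal outcome by $Y_{kk}$. This outcome is not generic, by the second consequence above, so $a\not\sim k$. Thus, whenever $Y_{ak}$ is generic,
$$\{\ell:\ell\sim k\}=\{\ell\ne a:Y_{a\ell}=Y_{ak}\},\tag{12}$$
and the type of $k$ has limiting frequency $\mu_k=\mathbb P_a\{Y_{ak}\}>0$.

**Conditioning on the types.** The types of the first $n$ units need not be determined by $\mathcal F_n$. Let $\mathcal G_n$ be generated by $\mathcal F_n$, the restriction of $\sim$ to these units, and $Y_{11},\dots,Y_{nn}$. I claim that
$$\Pr(n+1\sim k\mid\mathcal G_n)=\frac{\#\{\ell\le n:\ell\sim k\}}{n+\alpha},\tag{13}$$
and that (1) holds with $\mathcal G_n$ in place of $\mathcal F_n$.

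Fix $k\le n$. For $N\ge n$, let $t_N$ denote either
$$\#\{\ell\le N:\ell\sim k\}-(N+\alpha)\mu_k\qquad\text{or}\qquad S_{k,N}(B),$$
where $B$ is a fixed measurable set. Let $E_N$ be the event that each $j\le n$ has, among units $n+1,\dots,N$, both a partner with a generic outcome and a unit of its own type.

By (12), up to null sets, $E_N\in\mathcal F_N$, and on $E_N$ every $\mathcal G_n$-measurable variable agrees with an $\mathcal F_N$-measurable one. Also by (12), on $E_N$ the first version of $t_N$ equals $S_{a,N}\{Y_{ak}\}$, where $a$ is the first partner of $k$ with a generic outcome. For either version and any bounded $\mathcal G_n$-measurable $\Phi$, (7) therefore gives
$$\mathbb E[\Phi\,t_N\,\mathbb I_{E_N}]=0.\tag{14}$$

Let $\mathcal H$ be generated by $U$ and the Aldous–Hoover variables of the first $n$ units. Almost surely, $j\sim\ell$ if and only if $\Pr(Y_{jm}=Y_{\ell m}\mid U,\xi_j,\xi_\ell)=1$ for a third unit $m$. Also, $Y_{jj}$ is almost surely a function of $(U,\xi_j)$. Indeed, given these variables, the pairs $(\mathbb I\{m\sim j\},Y_{jm})$ are i.i.d. in $m$, and $Y_{jm}$ is the same for all $m\sim j$. Hence $\mathcal G_n\subset\mathcal H$ up to null sets.

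Given $\mathcal H$, the vectors $\zeta_m=(\xi_m,\xi_{\{1,m\}},\dots,\xi_{\{n,m\}})$, for $m>n$, are i.i.d. We can write
$$t_N=t_n+\sum_{m=n+1}^Nu(\zeta_m),$$
where $|u|\le1$ and $u(\zeta_m)$ has conditional mean zero. The event $E_N$ says that these vectors hit each of $2n$ sets, whose conditional probabilities $q_1,\dots,q_{2n}$ are positive. Since $E_{N-1}\subset E_N$ and $\zeta_N$ is conditionally independent of $E_{N-1}$, symmetry gives
$$\begin{aligned}\big|\mathbb E[(t_N-t_n)\mathbb I_{E_N}\mid\mathcal H]\big|&=(N-n)\big|\mathbb E[u(\zeta_N)\mathbb I_{E_N\setminus E_{N-1}}\mid\mathcal H]\big|\\&\le\sum_{i=1}^{2n}(N-n)q_i(1-q_i)^{N-n-1}.\end{aligned}$$
The last sum is at most $2n$ and tends to zero. Since $\mathbb I_{E_N}\to1$, dominated convergence in (14) yields $\mathbb E[\Phi\,t_n]=0$. This proves both claims.

**The representation.** By (13), the partition into types is a Chinese restaurant process with precision $\alpha$. Number the types in order of appearance, and let $H_{ab}$ be the outcome between types $a$ and $b$, including $a=b$.

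Let $\Lambda_K$ be the distribution of $(Y_{k\ell})_{k,\ell\le K}$ given that units $1,\dots,K$ have distinct types. Each $\Lambda_K$ is exchangeable. The family is consistent because, by (13), the probability that unit $K+1$ has a new type does not depend on $\mathcal G_K$.

Take any partition of $\{1,\dots,n\}$ with $K$ classes. Relabel the units so that the least elements of the classes come first, in order. By (13), the probability that the remaining units join their prescribed classes does not depend on $(Y_{k\ell})_{k,\ell\le K}$. Hence, given the partition, $(H_{ab})_{a,b\le K}$ has distribution $\Lambda_K$.

The Chinese restaurant process has infinitely many classes. Letting $n\to\infty$ shows that $H$ is exchangeable, with finite-dimensional distributions $\Lambda_K$, and is independent of the partition. Since $H$ is exchangeable, the way in which types are numbered does not affect the distribution of $Y$. So the prior is a latent-type prior.

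Finally, on the event that units $1,\dots,K$ have distinct types,
$$(K+\alpha)\Pr(Y_{1,K+1}\in\cdot\mid\mathcal G_K)=\sum_{b=1}^K\delta_{H_{1b}}+\alpha\Pr\left(H_{1,K+1}\in\cdot\mid H_{ab},\ a,b\le K\right).$$
By (1) conditional on $\mathcal G_K$, the left side also equals $(1+\alpha)\nu+\sum_{b=2}^K\delta_{H_{1b}}$. This gives (2). ∎

### A.4 Proof of Corollary 1

Case (A) is excluded. In case (B), the posterior masses of the observed outcomes and the remaining mass have distribution $\mathrm{Dir}(1,\dots,1,\lambda)$. Normalizing gives the first scheme.

For a balanced latent-type prior, $\mathbb P=\sum_{a,b}w_aw_b\delta_{H_{ab}}$. By (2), diagonal entries of $H$ are not generic, and $H_{1,K+1}$ almost surely differs from every generic entry among the first $K$ types. By exchangeability, each generic value therefore occurs at no more than one unordered pair of types.

On tie-free data, the $n$ units have distinct types, so
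$$\mathbb P\{Y_{k\ell}\}=2W_kW_\ell,\qquad\text{where }W_k=w_{C_k}.$$
The array $H$ is exchangeable and independent of the weights and types. Given that the types are distinct, the data thus carry no further information about $(W_k)$. Hence $(W_1,\dots,W_n,1-\sum_kW_k)$ has posterior distribution $\mathrm{Dir}(1,\dots,1,\alpha)$. So $(W_k)$ is proportional to a vector of independent standard exponentials, and the common factor cancels in $\omega$. ∎

### A.5 Proof of Theorem 3

Suppose a jointly non-smoothing prior satisfies neither (A) nor (B). By Lemma 1 and Theorem 1, it is a resampling prior satisfying (1), so (11) holds.

Let $E$ be the event that $Y_{14}$ and $Y_{24}$ are distinct, generic, and different from all outcomes among the first three units. Take $Z$ and $y^\circ$ from Lemma 1, with $n=3$. Each coordinate of $Z$ has only countably many atoms. For almost every $y$, it therefore almost surely avoids the generic entries of $y$. It follows that $\Pr(E\mid\mathcal F_3)$ is almost surely equal to the constant
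$$\Pr(Z_1,Z_2\text{ are distinct, generic, and not entries of }y^\circ).$$
This constant is positive, because $\mathcal T_4\subset E$.

However, by (1), the event that $Y_{13}=Y_{23}$ is generic has positive probability. On that event, (11) gives $Y_{14}=Y_{24}$, so $\Pr(E\mid\mathcal F_3)=0$. This is a contradiction. ∎

### A.6 Proof of Proposition 1

The array is exchangeable by construction. With positive probability, $C_1,\dots,C_n$ are distinct and the finitely many relevant draws from each $G_{C_k}$ are distinct. Different $G_c$ almost surely share no atoms, so Assumption 2 holds.

Condition on the data and on $C_1,\dots,C_n$. Put $c=C_k$ and $m=\#\{\ell\le n:C_\ell>c\}$. The events $C_{n+1}<c$, $C_{n+1}=c$ and $C_{n+1}>c$ contribute the following measures to the predictive distribution of $Y_{k,n+1}$:
$$\frac{\sum_{\ell:\,C_\ell<c}\delta_{Y_{k\ell}}+\alpha c\,\nu_0}{n+\alpha},\qquad\frac{\sum_{\ell\ne k:\,C_\ell=c}\delta_{Y_{k\ell}}+\delta_0}{n+\alpha},$$
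$$\frac{m+\alpha(1-c)}{n+\alpha}\cdot\frac{\sum_{\ell:\,C_\ell>c}\delta_{Y_{k\ell}}+\alpha(1-c)\nu_0}{m+\alpha(1-c)}.$$
Their sum is (1), with $(1+\alpha)\nu=\delta_0+\alpha\nu_0$.

On tie-free data, condition again on the $C_k$ and relabel the units so that $C_1<\dots<C_n$. For $k<\ell$,
$$\mathbb P\{Y_{k\ell}\}=2\,\mathbb P_C\{C_k\}\;\mathbb P_C\big((C_k,1]\big)\;G_{C_k}\{Y_{k\ell}\}.$$
Thus $\omega_{12}/\omega_{13}=G_{C_1}\{Y_{12}\}/G_{C_1}\{Y_{13}\}$ has a continuous posterior distribution. It is independent of $\omega_{24}/\omega_{34}$, which depends only on $\mathbb P_C$, $G_{C_2}$ and $G_{C_3}$. Hence $\omega_{12}\omega_{34}\ne\omega_{13}\omega_{24}$ almost surely, whereas product weights satisfy this equality under every labeling.

The prior has unit effects by Theorem 1, so Corollary 1 shows that it is not a resampling prior. ∎
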